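# Curvature of constraints and attraction of Newton-type methods to critical solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a singular solution of an equation constrained to a convex set, defined by a smooth convex conic constraint satisfying Robinson's condition. The equation mapping is assumed 2-regular in every nonzero tangent direction in the null space of its Jacobian. We ask which curved sets preserve the attraction of Newton-type iterates to such a solution. If the curvature forms of the constraints are proportional on these directions, then the constrained Gauss–Newton, Levenberg–Marquardt and LP-Newton methods converge linearly from all nearby feasible points in a conic neighborhood of the null space. The steps are undamped, and the regularization parameter is at most of the order of the squared residual. This covers one nonlinear inequality combined with linear constraints, and all solutions of corank one. For the Gauss–Newton method and nondegenerate $C^3$ constraints, proportionality is also necessary for convergence to hold for all such mappings, whenever any exist. Finally, we give problems in $\mathbb R^4$, with two quadratic and two sign constraints, whose solution repels all three methods (with Euclidean norms) from an arbitrarily large proportion of the tangent null directions.

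**Keywords** Newton-type methods · constrained equations · critical solutions · 2-regularity · curvature · Gauss–Newton method · Levenberg–Marquardt method · LP-Newton method

**Mathematics Subject Classification** 47J05 · 65K15 · 90C33

## 1 Introduction

Griewank [5] showed that if a mapping is 2-regular at a singular solution in some null direction of its Jacobian, then Newton's method converges to this solution from a starlike domain, with asymptotic ratio $1/2$. Izmailov, Kurennoy and Solodov [7] extended this to perturbed Newton methods and connected it with the criticality of the solution. For constrained equations, the same behavior was established in [4] when the direction points into the interior of the constraint set. Izmailov and Solodov [8] established it for feasible directions, under some additional conditions. In all these results the constraints leave the leading term of the Newton step unchanged.

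This is no longer so for a direction that is tangent to a curved boundary. In [8, Example 3.1] the constraint set is bounded by a parabola, and the Gauss–Newton iterates converge with a ratio smaller than $1/2$. That example suggests that curvature is harmless, or even helpful. Here we ask whether this is true: *which convex sets preserve the attraction to a 2-regular solution?*

Curvature can turn the iterates away from their initial direction, so we assume 2-regularity in all nonzero tangent null directions. The answer is then that the curvature forms of the constraints should be proportional on these directions. This condition is sufficient (Theorem 4.1). For the Gauss–Newton method and nondegenerate $C^3$ constraints it is also necessary, in the sense of Theorem 5.1. In particular, one curved constraint preserves attraction, while two can destroy it. Theorem 6.1 shows that the failure need not be confined to a thin set of starting points. It gives a solution that attracts the iterates when either of two quadratic constraints is imposed, and repels them from most directions when both are.

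Irregular behavior of Newton's method is known when 2-regularity fails [6], but we know of no earlier example of repulsion caused by convex constraints. Our second-order approximation of the constraint set is a variant of the second-order tangent sets in [2]. The comparison of the three methods in Proposition 3.1 comes from [8, Section 4]. Divergence examples obtained by interpolating a prescribed orbit, as in Section 5, appear in [10] for unconstrained problems. Levenberg–Marquardt methods with stronger regularization, such as those in [1], are outside our scope.

Section 2 states the assumptions, and Section 3 derives a limiting subproblem common to the three methods. Sections 4 and 5 prove sufficiency and necessity. Section 6 constructs the repelling solutions, and Section 7 discusses what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $T_P(u)$ for the tangent cone to $P$ at $u$, and $a_+=\max\{a,0\}$. The dual of a cone $C$ is $C^*=\{y\mid\langle y,c\rangle\ge0\ \ \forall c\in C\}$.

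## 2 Problem setting and preliminaries

Consider the problem

$$\Phi(u)=0,\qquad u\in P,\tag{1}$$

with $\Phi:\mathbb R^p\to\mathbb R^p$ and a closed convex set $P$. We place the solution of interest at $0$, and assume that $\Phi$ is differentiable near $0$ and twice differentiable at $0$. Put

$$A=\Phi'(0),\quad B=\Phi''(0),\quad N=\ker A,\quad K=N\cap T_P(0),\quad L=\operatorname{span}K,$$

and assume that $K\ne\{0\}$. We decompose $u=u_1+u_2$ with $u_1\in N^\perp$ and $u_2\in N$.

The mapping $\Phi$ is *2-regular* at $0$ in a direction $h$ if $\operatorname{im}A+B[h,N]=\mathbb R^p$. Equivalently, the operator

$$\mathcal L_h:N^\perp\times N\to\mathbb R^p,\qquad \mathcal L_h(w,z)=Aw+B[h,z],$$

is invertible.

Each method passes from $u\in P$ to a point $u+v\in P$.

- The constrained Gauss–Newton (GN) method minimizes $\|\Phi(u)+\Phi'(u)v\|$.
- The constrained Levenberg–Marquardt (LM) method [9] minimizes $\|\Phi(u)+\Phi'(u)v\|^2+\sigma(u)\|v\|^2$. We assume that $0<\sigma(u)=O(\|\Phi(u)\|^2)$ for $u$ near $0$ with $\Phi(u)\ne0$. This includes the choices $\sigma(u)=\|\Phi(u)\|^\tau$, $\tau\ge2$, treated in [8].
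- The LP-Newton (LPN) method [3] minimizes $\gamma$ subject to $|\Phi(u)+\Phi'(u)v|\le\gamma|\Phi(u)|^2$ and $|v|\le\gamma|\Phi(u)|$, where $|\cdot|$ is any fixed norm.

For GN and LM we set $|\cdot|=\|\cdot\|$.

Throughout, we assume that near $0$

$$P=\{u\mid g(u)\in-C\}.\tag{2}$$

Here $C\subset\mathbb R^m$ is a closed convex cone, $g$ is $C^2$, $g(0)=0$, and $\langle y,g(\cdot)\rangle$ is convex near $0$ for all $y\in C^*$. We abbreviate $g'=g'(0)$ and $g''=g''(0)$, and assume Robinson's condition $\operatorname{im}g'+C=\mathbb R^m$. By [2, Theorem 2.87, Corollary 2.91], there is then $\kappa>0$ such that

$$T_P(0)=\{v\mid g'v\in-C\},\qquad \operatorname{dist}(u,P)\le\kappa\operatorname{dist}(g(u),-C)\ \text{ for } u\text{ near }0.\tag{3}$$

This setting includes smooth convex inequalities and affine equalities under the Mangasarian–Fromovitz condition. It also includes second-order cones and, by Schur complements, semidefinite cones, at any of their points.

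Define

$$Y=(C+g'N)^*=\{y\in C^*\mid (g')^\top y\in N^\perp\},\qquad Q_y[\cdot,\cdot]=\langle y,g''[\cdot,\cdot]\rangle .$$

We call the positive semidefinite forms $Q_y$, $y\in Y$, the *curvature forms*. Our main condition is that they be proportional:

**(PC)** *There is a positive semidefinite form $Q$ on $L$ such that the restriction of each $Q_y$, $y\in Y$, to $L$ is a nonnegative multiple of $Q$.*

This condition involves $\Phi$ only through $N$. It holds if all components of $g$ but one are affine. It also holds for any $g$ if $\dim L=1$, and hence if $\dim N=1$.

## 3 The limiting subproblem

A step from a point at distance $t$ from the solution leads to a point whose components in $N^\perp$ and $N$ have orders $t^2$ and $t$. Accordingly, define

$$P_t=\{(w,z)\in N^\perp\times N\mid t^2w+tz\in P\},\qquad t>0,$$

$$P_0=\{(w,z)\in N^\perp\times K\mid \langle y,g'w\rangle+\tfrac12Q_y[z,z]\le0\ \ \forall y\in Y\}.$$

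The set $P_0$ is closed and convex, contains $(0,0)$, and is invariant under $(w,z)\mapsto(t^2w,tz)$ for $t>0$.

**Lemma 3.1** *Let $t_k\to0+$. Every accumulation point of a sequence $(w^k,z^k)\in P_{t_k}$ belongs to $P_0$, and every point of $P_0$ is the limit of such a sequence.*

*Proof* Suppose that $(w^k,z^k)\to(w,z)$ along a subsequence. Then $z\in K$. For $y\in Y$ we have $\langle y,g'z^k\rangle=0$, so

$$0\ge\langle y,g(t_k^2w^k+t_kz^k)\rangle=t_k^2\left(\langle y,g'w\rangle+\tfrac12Q_y[z,z]\right)+o(t_k^2).$$

Thus $(w,z)\in P_0$.

Conversely, let $(w,z)\in P_0$ and put $q=g'w+\frac12g''[z,z]$. By the bipolar theorem, $-q\in\operatorname{cl}(C+g'N)$. Given $\delta>0$, take $c\in C$ and $z'\in N$ with $\|q+g'z'+c\|\le\delta$. The point $u=tz+t^2(w+z')$ satisfies

$$g(u)=tg'z+t^2(q+g'z')+o(t^2),$$

and $tg'z-t^2c\in-C$. By (3), $\operatorname{dist}(u,P)\le\kappa\delta t^2+o(t^2)$. Hence $\limsup_{t\to0+}\operatorname{dist}((w,z),P_t)\le\kappa\delta$, and $\delta$ is arbitrary. ∎

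For $h\in K$, the *limiting subproblem* is

$$\text{minimize }\ |Aw+B[h,z-h/2]|\quad\text{subject to }(w,z)\in P_0.\tag{4}$$

If $\Phi$ is 2-regular in the direction $h$, the objective function is coercive, so (4) is solvable. For the Euclidean norm the solution is unique.

**Proposition 3.1** *Let $u^k\in P\setminus\{0\}$, $t_k=\|u^k\|\to0$, and $u^k/t_k\to h\in N$, so that $h\in K$. Let $\Phi$ be 2-regular at $0$ in the direction $h$.*

*Then for all large $k$, the matrix $\Phi'(u^k)$ is invertible, $\Phi(u^k)\ne0$, and the subproblem of each method at $u^k$ is solvable. If $x^k$ is any next iterate from $u^k$, then the sequence $(x_1^k/t_k^2,\,x_2^k/t_k)$ is bounded, and all its accumulation points solve (4).*

*Proof* Consider the affine mappings

$$R_k(w,z)=t_k^{-2}\left(\Phi(u^k)+\Phi'(u^k)(t_k^2w+t_kz-u^k)\right).$$

By Taylor's formula, their coefficients converge to those of $R(w,z)=\mathcal L_h(w,z)-\frac12B[h,h]$. Since $\mathcal L_h$ is invertible, so is $\Phi'(u^k)$ for large $k$. Injectivity of $\mathcal L_h$ also gives $B[h,h]\notin\operatorname{im}A$. Therefore $\Phi(u^k)=Au^k+\frac12t_k^2B[h,h]+o(t_k^2)$ is nonzero, and all three subproblems are solvable. Note also that $\Phi(u^k)=o(t_k)$.

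Fix $(\tilde w,\tilde z)\in P_0$, and take $(\tilde w^k,\tilde z^k)\in P_{t_k}$ converging to it. The step $\tilde v^k=t_k^2\tilde w^k+t_k\tilde z^k-u^k$ is feasible and is $O(t_k)$. For each method,

$$|\Phi(u^k)+\Phi'(u^k)(x^k-u^k)|\le|\Phi(u^k)+\Phi'(u^k)\tilde v^k|+O(|\Phi(u^k)|\,|\tilde v^k|).$$

For GN and LM this follows by comparing objective values. For LPN it follows because $\tilde v^k$ is feasible together with

$$\gamma=\max\{|\Phi(u^k)+\Phi'(u^k)\tilde v^k|/|\Phi(u^k)|^2,\ |\tilde v^k|/|\Phi(u^k)|\}.$$

Dividing by $t_k^2$, we obtain

$$|R_k(x^k_1/t_k^2,x^k_2/t_k)|\le|R(\tilde w,\tilde z)|+o(1).$$

Boundedness follows from the invertibility of $\mathcal L_h$. Accumulation points are feasible by Lemma 3.1, and they are optimal because $(\tilde w,\tilde z)$ is arbitrary. ∎

The Newton step corresponds to $(w,z)=(0,h/2)$. The next lemma restricts the possible deviations from it, independently of $\Phi$ and of the norm.

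**Lemma 3.2** *Let $\Phi$ be 2-regular at $0$ in a direction $h\in K\setminus\{0\}$, and let $(w,z)$ solve (4). Then either $z=h/2$, or*

$$Q_y[z,h-z]>0\quad\text{for some }y\in Y.\tag{5}$$

*In particular, $z\ne0$.*

*Proof* Suppose that (5) fails. Put $d=z-h/2$ and $r=Aw+B[h,d]$. By Robinson's condition, there is $v$ with $g'v+\frac12g''[d,d]\in-C$. Hence

$$\langle y,g'v_1\rangle+\tfrac12Q_y[d,d]\le0\qquad\forall y\in Y.$$

For $\eta\in(0,1)$ set

$$w_\eta=(1-\eta)w+\eta^2v_1,\qquad z_\eta=(1-\eta)z+\eta h/2\in K.$$

The identity

$$Q_y[z_\eta,z_\eta]=(1-\eta)Q_y[z,z]+\eta Q_y[z,h-z]+\eta^2Q_y[d,d]$$

shows that $(w_\eta,z_\eta)\in P_0$. The objective value at this point is $|(1-\eta)r+\eta^2Av_1|$, which is less than $|r|$ for small $\eta$ unless $r=0$. Thus $\mathcal L_h(w,d)=0$, and $d=0$. ∎

## 4 Convergence under proportional curvature

Under (PC), Lemma 3.2 turns the common curvature form into a Lyapunov function.

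**Theorem 4.1** *Let $\Phi$ be 2-regular at $0$ in every nonzero direction in $K$, and let (PC) hold. Then for each of the GN, LM and LPN methods there exist a norm $\nu$ and numbers $\varepsilon,\delta>0$ and $0<c\le\theta<1$ with the following property. For every starting point in*

$$D=\{u\in P\mid 0<\nu(u)\le\varepsilon,\ \|u_1\|\le\delta\|u\|\},$$

*the method is well defined, and every sequence it generates stays in $D$ and satisfies*

$$c\,\nu(u^k)\le\nu(u^{k+1})\le\theta\,\nu(u^k),\qquad u_1^{k+1}=O(\|u^k\|^2).\tag{6}$$

*Proof* Let $\Sigma$ be the set of triples $(h,w,z)$ such that $h\in K$, $\|h\|=1$, and $(w,z)$ solves (4). It is closed. It is also bounded, because $(0,0)\in P_0$ and the operators $\mathcal L_h^{-1}$ are uniformly bounded.

Put $|u|_Q=Q[\pi u,\pi u]^{1/2}$, where $\pi$ is the orthogonal projector onto $L$. By Lemma 3.2 and (PC), every triple in $\Sigma$ satisfies

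$$z=h/2\qquad\text{or}\qquad |z|_Q^2<Q[z,h]\le|z|_Q|h|_Q.$$

Thus $|z|_Q<|h|_Q$ if $|h|_Q>0$, and $z=h/2$ if $|h|_Q=0$.

On the compact set $\Sigma'=\{(h,w,z)\in\Sigma\mid\|z\|\ge1\}$ we have $z\ne h/2$, so $|h|_Q-|z|_Q$ is bounded away from zero there. On $\Sigma\setminus\Sigma'$ we have $\|z\|<\|h\|$ and $|z|_Q\le|h|_Q$. Consequently, for small $\lambda>0$ the norm

$$\nu(u)=|u|_Q+\lambda\|u\|$$

satisfies $0<\nu(z)<\nu(h)$ on all of $\Sigma$. By compactness, there are $0<c\le\theta<1$ and $\Gamma>0$ such that, on $\Sigma$,

$$c\,\nu(h)<\nu(z)<\theta\,\nu(h),\qquad\|w\|<\Gamma.$$

We claim that, for small $\varepsilon$ and $\delta$, the subproblem at every $u\in D$ is solvable and every next iterate $x$ satisfies

$$c\,\nu(u)\le\nu(x)\le\theta\,\nu(u),\qquad\|x_1\|\le\Gamma\|u\|^2.$$

Otherwise there would be a sequence of counterexamples with $\varepsilon,\delta\to0$. Along a subsequence their directions would converge to a unit vector in $K$, contradicting Proposition 3.1.

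These estimates give $\|x_1\|/\|x\|=O(\|u\|)$. After decreasing $\varepsilon$ with $\delta$ fixed, we therefore have $x\in D$. Induction completes the proof. ∎

If $\dim N=1$, Theorem 4.1 requires only 2-regularity in one tangent null direction, which need not be feasible as it must be in [8, Theorem 3.1]. The rate can then be computed.

**Corollary 4.1** *Let $L$ be spanned by a unit vector $\bar v\in K$ in which $\Phi$ is 2-regular at $0$, and let $|\cdot|=\|\cdot\|$. Put $W=\{w\mid(w,\bar v)\in P_0\}$. Then the function*

$$t\mapsto\operatorname{dist}\left((\tfrac12-t)B[\bar v,\bar v],\ t^2AW\right),\qquad t>0,$$

*has a unique minimizer $\tau$. It lies in $(0,1)$, and the sequences in Theorem 4.1 satisfy $\|u^{k+1}\|/\|u^k\|\to\tau$.*

*Proof* For $h=\bar v$, the unique solution of (4) has $z=\tau\bar v$, and Lemma 3.2 gives $\tau\in(0,1)$. For $t>0$, the inclusion $(w,t\bar v)\in P_0$ means that $w\in t^2W$, which gives the stated characterization of $\tau$. If $-\bar v\in K$, symmetry gives the same $\tau$ for $h=-\bar v$. By (6), the directions $u^k/\|u^k\|$ accumulate only at unit vectors of $K$, so Proposition 3.1 applies. ∎

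*Example 4.1* Let $P=\{u\in\mathbb R^2\mid u_1\ge au_2^2/2\}$ with $a>0$, and let $\Phi(u)=(u_1-bu_2^2/2,\ u_2^2/2)$. Then $\tau$ minimizes

$$\left(at^2/2-b(t-1/2)\right)_+^2+(t-1/2)^2.$$

For $b=0$ we recover the equation $a^2\tau^3=1-2\tau$ of [8, Example 3.1], whose roots fill $(0,1/2)$ as $a$ varies. For $b=a$ we obtain $a^2(1-\tau)^3=2\tau-1$, whose roots fill $(1/2,1)$. Thus curvature can also make convergence arbitrarily slow.

*Example 4.2* Let $\mathcal K=\{x=(x_0,\hat x)\mid x_0\ge\|\hat x\|\}$ be a second-order cone, with the Jordan product $x\circ s=(\langle x,s\rangle,\ x_0\hat s+s_0\hat x)$. The complementarity problem over $\mathcal K$ with a smooth mapping $F$ is equivalent to (1) with

$$\Phi(x,s)=(F(x)-s,\ x\circ s),\qquad P=\mathcal K\times\mathcal K.$$

Condition (PC) holds at every solution $(\bar x,\bar s)$. Indeed, a factor of $P$ contributes curvature only at a nonzero boundary point, so only the case $\bar x=\alpha(1,e)$, $\bar s=\alpha'(1,-e)$ with $\alpha,\alpha'>0$ and $\|e\|=1$ needs checking. At a direction $(\xi,\zeta)$, the two curvature forms are multiples of $\|\xi_\perp\|^2$ and $\|\zeta_\perp\|^2$, where $\xi_\perp$ and $\zeta_\perp$ are the components of $\hat\xi$ and $\hat\zeta$ orthogonal to $e$. On $N$ we have $\alpha'\xi_\perp+\alpha\zeta_\perp=0$, so the forms are proportional.

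## 5 Necessity of proportional curvature

We now prescribe $P$ and a subspace $N$, and let $\Phi$ vary. A mapping with $\ker\Phi'(0)=N$ that is 2-regular in all nonzero directions in $K$ exists if and only if there is a symmetric bilinear mapping $b:N\times N\to N$ such that

$$b[h,\cdot]\ \text{ is invertible for all }h\in K\setminus\{0\}.\tag{7}$$

Indeed, $b$ represents the projection of $B|_{N\times N}$ onto $(\operatorname{im}A)^\perp$. If $\dim N=2$, complex multiplication satisfies (7). If $K$ is pointed, so does $b[h,z]=\ell(h)z+\ell(z)h$, where $\ell$ is a linear form positive on $K\setminus\{0\}$.

**Theorem 5.1** *Let $g$ be $C^3$ with $g'$ onto. Let $N$ be a subspace for which some $b$ satisfies (7), and suppose that (PC) fails. Then there is a mapping $\Phi$ with a Lipschitz-continuous second derivative such that:*

*(a) $\Phi(0)=0$, $\ker\Phi'(0)=N$, and $\Phi$ is 2-regular at $0$ in every nonzero direction in $K$;*

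*(b) there are points $x^l\in P\setminus\{0\}$, $l=0,1,\dots$, with $x^l\to0$ and $x_1^l=O(\|x^l\|^2)$, such that the GN method takes $x^{l+1}$ to $x^l$ and takes $x^0$ to itself, while $\Phi(x^0)\ne0$.*

Every set of the form $D$ in Theorem 4.1 contains $x^l$ for large $l$, so the conclusion of that theorem fails for this $\Phi$.

*Proof* Choose $y^0,y^1\in Y$ such that $Q_0=Q_{y^0}$ and $Q_1=Q_{y^1}$ are linearly independent on $L$.

*Step 1: an expanding cycle compatible with (5).* There is a point $a$ in the relative interior of $K$ at which the functionals $Q_0[a,\cdot]$ and $Q_1[a,\cdot]$ are linearly independent on $L$. Otherwise, the function $Q_1[a,a]/Q_0[a,a]$ would have zero gradient on a nonempty open subset of $L$, and the two forms would be proportional.

Choose $e\in L$ with $Q_0[a,e]<0<Q_1[a,e]$. It is not a multiple of $a$, since both forms are positive semidefinite. Set

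$$h^0=a,\qquad h^1=a+\eta e,\qquad h^2=Mh^0.$$

Taking $\eta>0$ small and then $M>1$ close to $1$, we have $h^1\in K$ and

$$\Delta_j:=Q_j[h^{j+1},h^j-h^{j+1}]>0,\qquad j=0,1.$$

*Step 2: a quadratic mapping.* Since $g'$ is onto, the vectors $n^j=(g')^\top y^j\in N^\perp$, $j=0,1$, are linearly independent. Complete them to a basis $n^0,\dots,n^{s-1}$ of $N^\perp$. For $j=0,1$, put $d^j=h^{j+1}-h^j/2$ and $f^j=b[h^j,d^j]$, and choose $w^j\in\mathbb R^p$ with

$$g'w^j+\tfrac12g''[h^{j+1},h^{j+1}]=0.$$

Take $\epsilon>0$ so small that each equation

$$\rho_j=\tfrac12\Delta_j-\epsilon^2\|f^j\|^2/\rho_j$$

has a root $\rho_j>0$. Identify $\mathbb R^p$ isometrically with $\mathbb R^s\times N$, and define

$$\Phi^0(u)=\left(\left(-\langle n^i,u\rangle+\tfrac12B_i[u_2,u_2]\right)_{i=0}^{s-1},\ \tfrac\epsilon2\,b[u_2,u_2]\right).$$

For any symmetric forms $B_i$ on $N$, this mapping satisfies (a). Let $A$ and $B$ denote its derivatives at $0$.

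For $j=0,1$ we require

$$B_j[h^j,z]=-Q_j[h^{j+1},z]-\epsilon^2\rho_j^{-1}\langle f^j,b[h^j,z]\rangle\qquad\forall z\in N.\tag{8}$$

Since $-\langle n^j,w^j\rangle=\frac12Q_j[h^{j+1},h^{j+1}]$, it follows that

$$-\langle n^j,w^j\rangle+B_j[h^j,d^j]=\tfrac12\Delta_j-\epsilon^2\|f^j\|^2/\rho_j=\rho_j.$$

We can also arrange that

$$-\langle n^i,w^j\rangle+B_i[h^j,d^j]=0\qquad\text{for } j=0,1\text{ and all }i\ne j.$$

To see this, take linear forms $\ell_0,\ell_1$ on $N$ dual to $h^0,h^1$. Adding $\lambda\,\ell_j\otimes\ell_j$ to $B_i$ changes $B_i[h^j,d^j]$ by $-\lambda/2$. It does not change $B_i[h^{1-j},\cdot]$, so (8) is preserved.

Therefore the vector $r^j=Aw^j+B[h^j,d^j]$ has $j$th coordinate $\rho_j$, zeros in its other $\mathbb R^s$-coordinates, and $N$-component $\epsilon f^j$. By (8),

$$\langle r^j,\mathcal L_{h^j}(w,z)\rangle=-\rho_j\left(\langle n^j,w\rangle+Q_j[h^{j+1},z]\right)\qquad\forall(w,z)\in N^\perp\times N.\tag{9}$$

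*Step 3: an exact orbit.* We have $g(th^{j+1}+t^2w^j)=tg'h^{j+1}+O(t^3)$. Since $g'$ is onto, for small $t>0$ there are points

$$\xi^j(t)=th^{j+1}+t^2w^j+O(t^3)\qquad\text{with}\qquad g(\xi^j(t))=tg'h^{j+1}.$$

Each such point $x$ lies in $P$ and satisfies $\langle y,g(x)\rangle=0$ for all $y\in Y$. By convexity, $g'(x)^\top y$ is then normal to $P$ at $x$.

For a small $t_0>0$, put

$$t_k=t_0M^{-k},\qquad x^{2k}=\xi^1(t_k),\qquad x^{2k+1}=\xi^0(t_k).$$

Every pair $(u,x)=(x^{l+1},x^l)$ has the form $u=th^j+O(t^2)$, $x=\xi^j(t)$, for some $j\in\{0,1\}$ and some $t=t_k$. The matrix $J=(\Phi^0)'(u)$ is invertible. Define $r$ by

$$J^\top r=-t^2\rho_j\,g'(x)^\top y^j.\tag{10}$$

Take the inner product of (10) with $w+z/t$, where $(w,z)\in N^\perp\times N$. We have

$$J(w+z/t)=\mathcal L_{h^j}(w,z)+O(t\|(w,z)\|),$$

$$\langle y^j,g'(x)(w+z/t)\rangle=\langle n^j,w\rangle+Q_j[h^{j+1},z]+O(t\|(w,z)\|).$$

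By (9) and the invertibility of $\mathcal L_{h^j}$, this yields $r=t^2r^j+O(t^3)$. On the other hand,

$$\Phi^0(u)+J(x-u)=Ax+B[u,x-u/2]=t^2r^j+O(t^3).$$

Hence the defect $\omega^{l+1}=r-\Phi^0(u)-J(x-u)$ is $O(\|x^{l+1}\|^3)$. Define also $\omega^0$ by

$$(\Phi^0)'(x^0)^\top\left(\Phi^0(x^0)+\omega^0\right)=-g'(x^0)^\top y^0,$$

whose right-hand side is nonzero.

Since $h^0,h^1$ are linearly independent and $M>1$, the balls of radii $\mu\|x^l\|$ centered at $x^l$ are pairwise disjoint when $t_0$ and $\mu>0$ are small. Take a smooth function $\chi$, supported in the open unit ball and equal to $1$ near the origin, and set

$$\Phi(u)=\Phi^0(u)+\sum_{l\ge0}\chi\!\left(\frac{u-x^l}{\mu\|x^l\|}\right)\omega^l.$$

The derivatives of the sum of orders $i=0,\dots,3$ are $O(\|u\|^{3-i})$. Thus $\Phi''$ is Lipschitz-continuous, and (a) is preserved.

Finally, $\Phi(x^l)=\Phi^0(x^l)+\omega^l$ and $\Phi'(x^l)=(\Phi^0)'(x^l)$. Therefore (10) is the optimality condition for $x^l$ in the strongly convex GN subproblem at $x^{l+1}$. In the same way, $x^0$ solves the subproblem at $x^0$, and $\Phi(x^0)\ne0$. ∎

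## 6 Critical solutions that repel the iterates

Theorem 5.1 produces a single escaping orbit. We now show that escape can be the prevailing behavior.

In this section $u=(w,z)\in\mathbb R^2\times\mathbb R^2$, and subscripts denote coordinates. For $\beta\in(0,1/4)$ and $\epsilon>0$, let

$$P=\{u\mid z\ge0,\ \ 2w_1\ge(z_1+\beta z_2)^2,\ \ 2w_2\ge(z_2+\beta z_1)^2\},$$

$$\Phi(u)=\left(w_1-\tfrac12q(z_1,z_2),\ \ w_2-\tfrac12q(z_2,z_1),\ \ \tfrac\epsilon2(z_1^2-z_2^2),\ \ \epsilon z_1z_2\right),$$

where $q(s,t)=\beta s^2+4\beta^2st-4t^2$.

The only solution is $0$. We identify $N$ with the $z$-plane, so that $K=\mathbb R^2_+$. The mapping $\Phi$ is 2-regular in every nonzero direction in $N$. The unconstrained Newton method takes every $(w,z)$ with $z\ne0$ to $(0,z/2)$. If either quadratic constraint is deleted, Theorem 4.1 applies.

Let $S$ be the quarter circle of unit vectors in $K$, with endpoints $e^1=(1,0)$ and $e^2=(0,1)$.

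**Theorem 6.1** *For every $\eta>0$ there exist $\beta$, $\epsilon$, and a compact set $E\subset S$ that contains $e^1,e^2$ and has at least the fraction $1-\eta$ of the length of $S$, such that the following hold.*

*(a) If $(w^0,z^0)\in P$, $z^0\ne0$, and $z^0/\|z^0\|\in E$, then the GN iterates satisfy $\|z^{k+1}\|\ge\frac32\|z^k\|>0$ for all large $k$.*

*(b) Replace $\Phi$ by any mapping with the same value and the same first two derivatives at $0$. Then there exist $0<\delta<\bar\varepsilon$ such that every GN, LM or Euclidean-norm LPN sequence starting at a point $u^0\in P$ with*

$$0<\|u^0\|\le\delta,\qquad\operatorname{dist}(u^0/\|u^0\|,\{0\}\times E)\le\delta$$

*leaves the ball $\{u\mid\|u\|\le\bar\varepsilon\}$. For LPN with the $l_\infty$-norm, the same is true with $E$ replaced by $\{e^1,e^2\}$.*

*Proof* Here $P_0=P$, and for the quadratic $\Phi$ the GN subproblem at any point $(w,h)$ with $h\ne0$ coincides with (4). Eliminating the $w$-variables from (4) with the Euclidean norm gives

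$$\text{minimize }\ (\phi_1)_+^2+(\phi_2)_+^2+\epsilon^2\|h\|^2\|z-h/2\|^2\quad\text{subject to }z\ge0.\tag{11}$$

Here

$$\phi_1=\tfrac12(z_1+\beta z_2)^2-(\beta h_1+2\beta^2h_2)(z_1-h_1/2)-(2\beta^2h_1-4h_2)(z_2-h_2/2),$$

and $\phi_2$ is obtained by interchanging the indices $1$ and $2$. Denote the solution of (11) by $G(h)$. On $K\setminus\{0\}$, the mapping $G$ is continuous, positively homogeneous and nonzero, and it commutes with the interchange of coordinates.

*Step 1: directions near the axes.* For $h=e^1$,

$$\phi_1=\tfrac12(z_1+\beta z_2-2\beta)^2+\beta z_1+\tfrac12\beta(1-4\beta).$$

The unique minimizer of this function on $\mathbb R^2_+$ is $(0,2)$. At that point,

$$\phi_1>0,\qquad\partial\phi_1/\partial z_1=\beta>0,\qquad\phi_2=-4\beta^2<0.$$

For fixed $\beta$, convexity therefore gives $G(h)\to(0,2)$ as $(h,\epsilon)\to(e^1,0)$. Near this limit, the objective function of (11) has a positive derivative in $z_1$, so the first coordinate of $G(h)$ is exactly zero. The same argument applies to all solutions of (4) with the $l_\infty$-norm, whose reduced objective function equals $\phi_1$ near the limit.

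Consequently, for each $\beta$ and all small $\epsilon$, there is a compact neighborhood $I$ of $\{e^1,e^2\}$ in $S$ such that, for both norms,

$$h\in I,\ (w,z)\text{ solves (4)}\quad\Longrightarrow\quad z\text{ lies on an axis and }\|z\|>3/2.\tag{12}$$

*Step 2: the limit of $G$ for small parameters.* Fix $m\in(0,1)$. As $(h,\beta)\to((1,m),0)$, the functions $\phi_1$ and $\phi_2$ converge to

$$\phi_1^0=\tfrac12z_1^2+4m(z_2-m/2),\qquad\phi_2^0=\tfrac12z_2^2+4(z_1-1/2).$$

Both limits are negative at $z=0$. Let $\zeta(m)$ be the projection of $(1/2,m/2)$ onto the set $\{z\ge0\mid\phi_1^0\le0,\ \phi_2^0\le0\}$.

Compare $G(h)$ in (11) with any $\tilde z\ge0$ at which both $\phi_i^0$ are negative. Eventually $\|G(h)-h/2\|\le\|\tilde z-h/2\|$, and $(\phi_i)_+=O(\epsilon)$ at $G(h)$. Such points $\tilde z$ are dense in the set just defined. Hence

$$G(h)\to\zeta(m)\qquad\text{as }(h,\beta,\epsilon)\to((1,m),0,0).\tag{13}$$

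It follows also that $\zeta$ is continuous. The point $z=\zeta(m)$ is characterized by feasibility and the relation

$$(1/2-z_1,\ m/2-z_2)=\lambda_1(z_1,4m)+\lambda_2(4,z_2)-(\mu_1,\mu_2),\tag{14}$$

with nonnegative multipliers satisfying complementary slackness. Note that $z_1\le1/2$ and $z_2\le m/2$, and that $(1/2,m/2)$ itself is infeasible.

For $m\le2/9$, relation (14) holds with

$$z=(2m,0),\qquad\lambda_1=\frac{1-4m}{4m},\qquad\mu_2=1-\frac{9m}2,\qquad\lambda_2=\mu_1=0.$$

If $m<2/9$, then $\phi_2^0<0$ at this point. Moreover, for $\xi$ slightly less than $2$, both $\phi_1^0$ and $\|z-(1/2,m/2)\|^2$ have negative derivatives there in the direction $(\xi,-1)$. By (13), this is a descent direction for (11) at $G(h)$ whenever $(h,\beta,\epsilon)$ is near $((1,m),0,0)$. It must then be infeasible, so $G(h)$ lies exactly on the first axis.

*Step 3: the remaining directions.* Let $2/9<m<1$ and $z=\zeta(m)$. We show that

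$$0<z_2<mz_1.\tag{15}$$

If $z_2=0$, the second equation in (14) gives $\lambda_1\ge1/8$. Then $\phi_1^0=0$, so $z_1=2m$. The first equation gives $1/2-2m\ge m/4$, contradicting $m>2/9$. Thus $z_2>0$ and $\mu_2=0$.

Suppose next that $z_2\ge mz_1$. There are two cases.

- If $\phi_2^0<0$, then $\lambda_2=0$, and (14) gives
 $$4\lambda_1=1/2-z_2/m\le1/2-z_1\le\lambda_1z_1.$$
 Hence $\lambda_1=0$ and $z=(1/2,m/2)$, which is infeasible.
- If $\phi_2^0=0$, then
 $$z_2^2/4=1-2z_1\ge1-2z_2/m\ge z_1^2/(4m^2),$$
 so $z_1<z_2$. However,
 $$z_1^2/4+2z_2<z_1^2/(4m^2)+2z_2/m\le1=z_2^2/4+2z_1.$$
 This means that $(z_2-z_1)(2-(z_1+z_2)/4)<0$, so $z_2<z_1$.

Both cases are impossible, which proves (15).

Define $\psi(m)=\zeta_2(m)/\zeta_1(m)$. This function is continuous on $[2/9,1)$, with $\psi(2/9)=0$ and $0<\psi(m)<m$ for $m>2/9$. Every orbit of $\psi$ starting in $(2/9,1)$ therefore reaches $(0,2/9]$ in finitely many steps.

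Moreover, each value $k>0$ of $\psi$ has at most three preimages in $(2/9,1)$. Indeed, let $z_2=kz_1$; then $\mu_1=\mu_2=0$. The equation $\phi_1^0=0$ determines $z_1/m$, and the equation $\phi_2^0=0$ determines $z_1$.

- If both constraints are active, $m$ is determined.
- If only the first is active, (14) gives $\lambda_1=(1/2-kz_1/m)/4$ and $z_1=1/(2+2\lambda_1)$, which determine $m$.
- If only the second is active, (14) gives $\lambda_2=(1/2-z_1)/4$ and $m=2z_2(1+\lambda_2)$.

Thus only countably many orbits hit $2/9$, and all the others enter $(0,2/9)$.

*Step 4: conclusion.* By Steps 2 and 3 and symmetry, every $h\in S$ outside a countable set has the following property. There are a neighborhood of $h$ and an integer $n$ such that $G^n$ maps this neighborhood into an axis for all sufficiently small $\beta$ and $\epsilon$.

Choose a compact set of such directions having at least the fraction $1-\eta$ of the length of $S$, and add $e^1$ and $e^2$ to obtain $E$. Using a finite subcover, choose $\beta$ small, and then $\epsilon$ so small that (12) also holds. Since $G$ preserves the union of the axes, a single iterate $G^n$ maps all of $E$ into this union. Assertion (a) now follows from (12).

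For (b), the limiting subproblem is unchanged by the replacement of $\Phi$. Consider the set

$$\mathcal T=\{u=(w,z)\in P\mid u\ne0,\ \|w\|\le\delta_1\|u\|,\ z/\|z\|\in I\},\qquad 0<\delta_1<1.$$

Argue by contradiction as in the proof of Theorem 4.1, using Proposition 3.1 and (12). This gives $\delta_1$ and $\bar\varepsilon$ such that, for $u\in\mathcal T$ with $\|u\|\le\bar\varepsilon$, every next iterate $u^+=(w^+,z^+)$ satisfies

$$\|u^+\|\ge\tfrac32\|u\|,\qquad z^+/\|z^+\|\in I,\qquad w^+=O(\|u\|^2).$$

After decreasing $\bar\varepsilon$, we also have $u^+\in\mathcal T$. Hence a sequence that enters $\mathcal T$ within the ball of radius $\bar\varepsilon$ must leave this ball. This already proves the assertion for the $l_\infty$-norm.

For the Euclidean norm, let $u^0\to0$ with $u^0/\|u^0\|\to(0,h)$ and $h\in E$. Applying Proposition 3.1 $n$ times gives $u^n/\|u^0\|\to(0,G^n(h))$. By compactness of $E$, if $\delta$ is small then $u^n\in\mathcal T$ and $\|u^n\|\le\bar\varepsilon$. ∎

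## 7 Concluding remarks

Under 2-regularity in all nonzero tangent null directions, proportionality of the curvature forms guarantees linear convergence of the three methods. For nondegenerate $C^3$ constraints, it is exactly the condition on the set that guarantees convergence of the GN method for every such mapping, whenever any exist. Among problems defined by inequalities, Theorem 6.1 has the smallest possible corank and the smallest possible number of nonlinear constraints: with corank one, or with one nonlinear inequality, Theorem 4.1 applies.

When $\dim L>1$, our 2-regularity assumption is stronger than the assumption in a single direction used in [4, 8]. In particular, it makes the solution isolated within $P$. It would be useful to know what happens when curvature carries the iterates toward a direction in which 2-regularity fails. We also do not know whether a solution satisfying our 2-regularity assumption can repel the iterates from every tangent null direction.
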